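# A Short Proof of the Decoupled Bound for Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Configurable Markov Decision Process (Conf-MDP), the policy and the transition model can both be changed to increase the expected return. The Decoupled Bound of Metelli, Mutti and Restelli (2018) limits how far the resulting gain can fall below its first-order estimate. In this paper, we give a short proof of this bound, with the same hypotheses and constants. The proof consists of one identity and two scalar inequalities obtained by subtracting Bellman equations, and it also yields the matching upper bound. We then show, on a five-state example, that none of the four coefficients in the penalization can be lowered.

## 1. Introduction

Markov Decision Processes (MDPs) (Puterman, 2014) describe an agent acting in an environment with given dynamics. Safe learning methods for MDPs choose each update by maximizing a lower bound on the performance improvement (Kakade & Langford, 2002; Pirotta et al., 2013), and similar bounds motivate trust-region methods (Schulman et al., 2015; Achiam et al., 2017). Metelli et al. (2018) extended this approach to Conf-MDPs, in which the dynamics can be updated too. Their main theorem, the *Decoupled Bound* (Theorem 3.3 there), is the objective that their algorithm, Safe Policy-Model Iteration (SPMI), maximizes at each step.

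The original proof goes through quantities that mix policy and model, and then separates them. It bounds the change of the discounted state distribution in terms of the state kernels, splits this bound in two, and combines it with a performance difference formula for a coupled advantage function. Three further lemmas decompose the coupled advantage, control the resulting cross term, and bound the oscillation of the coupled advantage. The theory is developed further in Metelli (2021), and its extension to Lipschitz Conf-MDPs (Metelli, 2024) follows the same plan. We know of no proof of the joint bound by another route.

In this paper, we keep the *current* state distribution throughout and compare value functions instead. Policy and model then appear in separate terms from the start. The distribution bounds, the coupled advantage and the three lemmas are no longer needed.

The ingredients have precedents. The closest is Lemma 5 of Tomczak et al. (2019). For a fixed model, it writes the error of the first-order estimate as an integral of the policy difference against the Q-function difference, and it is used there to recover earlier policy improvement bounds. Our Proposition 3.2 extends that identity to joint updates; it can also be seen as the formula of Kakade & Langford (2002) with old and new exchanged. Related expansions for policy updates appear in Tang et al. (2020) and, for finite horizons, in Li et al. (2025) and Qi et al. (2026). Subtracting Bellman equations is the usual way to prove the simulation lemma (Kearns & Singh, 2002; see Lobel & Parr, 2024). Our contribution is to apply these two devices to the V-function and the Q-function together, which produces exactly the Decoupled Bound, and to show that its coefficients are optimal.

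Section 2 fixes the notation. Section 3 states the bound and the two propositions that give it. Section 4 contains complements that the proof does not use. The complete proof of the Decoupled Bound is Appendix A.1.

## 2. Preliminaries

**Definition 2.1** (Metelli et al., 2018). A *Conf-MDP* consists of a state space $\mathcal S$, an action space $\mathcal A$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in(0,1)$, an initial distribution $\mu$, a set of transition models $P(\cdot|s,a)$ and a set of policies $\pi(\cdot|s)$.

The spaces need not be finite, and all functions are assumed measurable. We treat policies and models as averaging operators:

$$(\pi f)(s)=\int_{\mathcal A} f(s,a)\,\pi(\mathrm da|s),\qquad (Pg)(s,a)=\int_{\mathcal S} g(s')\,P(\mathrm ds'|s,a).$$

We fix a current model-policy pair $(P,\pi)$ and a new pair $(P',\pi')$. The value functions of the current pair are bounded and satisfy the Bellman equations

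$$V=\pi Q,\qquad Q=R+\gamma PV. \tag{1}$$

Its *expected return* is $J=\mathbb E_\mu[V]$. The same relations hold for $V',Q',J'$, which refer to the new pair.

The *$\gamma$-discounted state distribution* $d$ of the current pair is defined by $d=(1-\gamma)\mu+\gamma\, d\pi P$. Equivalently, for every bounded $g$,

$$(1-\gamma)\,\mathbb E_\mu[g]=\mathbb E_d[\,g-\gamma\pi Pg\,]. \tag{2}$$

The corresponding state-action distribution $\delta$ is given by $\mathbb E_\delta[f]=\mathbb E_d[\pi f]$. Taking $g=V$ in (2) gives the other usual expression of the return, $(1-\gamma)J=\mathbb E_\delta[R]$.

The *expected relative advantages* of the new policy and of the new model are

$$\begin{aligned}
\mathbb A^{\pi}&=\mathbb E_d[\pi'Q-V]=\mathbb E_d[(\pi'-\pi)Q],\\
\mathbb A^{P}&=\mathbb E_\delta[R+\gamma P'V-Q]=\gamma\,\mathbb E_\delta[(P'-P)V].
\end{aligned} \tag{3}$$

Metelli et al. (2018) denote them by $\mathbb A^{P,\pi'}_{P,\pi,\mu}$ and $\mathbb A^{P',\pi}_{P,\pi,\mu}$. The *dissimilarities* between the two pairs are

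$$\begin{aligned}
D^\pi_{\mathbb E}&=\mathbb E_{s\sim d}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1, & D^\pi_\infty&=\sup_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1,\\
D^P_{\mathbb E}&=\mathbb E_{(s,a)\sim\delta}\|P'(\cdot|s,a)-P(\cdot|s,a)\|_1, & D^P_\infty&=\sup_{s,a}\|P'(\cdot|s,a)-P(\cdot|s,a)\|_1.
\end{aligned}$$

Finally, let $\Delta f=\sup f-\inf f$. For any two probability distributions $p,p'$,

$$\big|\mathbb E_{p'}[f]-\mathbb E_p[f]\big|\le\|p'-p\|_1\,\frac{\Delta f}{2}\le\|p'-p\|_1\,\|f\|_\infty, \tag{4}$$

because subtracting from $f$ the midpoint of its range does not change the left-hand side.

## 3. Performance Improvement

The goal of this section is to compare $J'-J$ with its first-order estimate $(\mathbb A^\pi+\mathbb A^P)/(1-\gamma)$.

### 3.1. Bound on the Value Functions

We first bound how much an update can move the value functions.

**Proposition 3.1.** *For any two model-policy pairs,*

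$$\|Q'-Q\|_\infty\le\frac{\gamma\,\Delta Q}{2(1-\gamma)}\big(D^\pi_\infty+D^P_\infty\big),\qquad
\|V'-V\|_\infty\le\frac{\Delta Q}{2(1-\gamma)}\big(D^\pi_\infty+\gamma D^P_\infty\big).$$

The two brackets differ because $Q$ fixes the first action. A policy change therefore affects $Q$ only after one discounted step, whereas it affects $V$ immediately.

### 3.2. Bound on the Performance Improvement

The exact improvement is obtained by replacing, in (3), the current value functions with the new ones.

**Proposition 3.2.** *For any two model-policy pairs,*

$$(1-\gamma)(J'-J)=\mathbb E_d[(\pi'-\pi)Q']+\gamma\,\mathbb E_\delta[(P'-P)V'].$$

The error of the first-order estimate thus depends on $Q'-Q$ and $V'-V$, which Proposition 3.1 controls. This gives the main result.

**Theorem 3.3** (Decoupled Bound). *For any two model-policy pairs,*

$$\left|\,J'-J-\frac{\mathbb A^\pi+\mathbb A^P}{1-\gamma}\,\right|\le\frac{\gamma\,\Delta Q\,D}{2(1-\gamma)^2},$$

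*where*

$$D=D^\pi_{\mathbb E}\big(D^\pi_\infty+D^P_\infty\big)+D^P_{\mathbb E}\big(D^\pi_\infty+\gamma D^P_\infty\big).$$

*In particular,*

$$J'-J\;\ge\;B(P',\pi'):=\underbrace{\frac{\mathbb A^\pi+\mathbb A^P}{1-\gamma}}_{\text{advantage}}-\underbrace{\frac{\gamma\,\Delta Q\,D}{2(1-\gamma)^2}}_{\text{penalization}}.$$

The last inequality is Theorem 3.3 of Metelli et al. (2018). The two brackets in $D$ are precisely those of Proposition 3.1.

## 4. Theoretical Analysis

In this section, we show that the coefficients of $D$ cannot be improved. We also recover two companion results of Metelli et al. (2018).

### 4.1. Tightness of the Penalization

**Proposition 4.1.** *Fix $\gamma\in(0,1)$. Suppose that the lower bound of Theorem 3.3 holds in every finite Conf-MDP with discount factor $\gamma$ when $D$ is replaced by*

$$c_1D^\pi_{\mathbb E}D^\pi_\infty+c_2D^\pi_{\mathbb E}D^P_\infty+c_3D^P_{\mathbb E}D^\pi_\infty+c_4D^P_{\mathbb E}D^P_\infty .$$

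*Then $c_1,c_2,c_3\ge1$ and $c_4\ge\gamma$.*

The proof, in Appendix B, uses small updates. It does not exclude better bounds of a different form for large ones.

### 4.2. The Coupled Bound and the Step Sizes of SPMI

The Coupled Bound (Theorem 3.2 of Metelli et al., 2018) is no longer an intermediate step, but it follows from (2) in the same way. Let $A=\pi'(R+\gamma P'V)-V$ be the coupled relative advantage function, and let $D^{\mathrm c}_{\mathbb E}=\mathbb E_{s\sim d}\|(\pi'P')(\cdot|s)-(\pi P)(\cdot|s)\|_1$.

**Proposition 4.2** (Coupled Bound). *For any two model-policy pairs,*

$$\left|\,J'-J-\frac{\mathbb E_d[A]}{1-\gamma}\,\right|\le\frac{\gamma\,\Delta A\,D^{\mathrm c}_{\mathbb E}}{2(1-\gamma)^2}.$$

SPMI selects a target pair $(\bar P,\bar\pi)$ and sets $\pi'=\pi+\alpha(\bar\pi-\pi)$ and $P'=P+\beta(\bar P-P)$, with $\alpha,\beta\in[0,1]$. We write $B(\alpha,\beta)$ for the resulting bound. In the next statement, which is Theorem 4.1 of Metelli et al. (2018), the advantages and dissimilarities are those of the target pair.

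**Proposition 4.3.** *Assume that $\Delta Q$, $D^\pi_{\mathbb E}$ and $D^P_{\mathbb E}$ are positive, and define*

$$\begin{aligned}
\alpha_0&=\frac{(1-\gamma)\mathbb A^\pi}{\gamma\,\Delta Q\,D^\pi_\infty D^\pi_{\mathbb E}}, &
\alpha_1&=\alpha_0-\frac12\left(\frac{D^P_{\mathbb E}}{D^\pi_{\mathbb E}}+\frac{D^P_\infty}{D^\pi_\infty}\right),\\
\beta_0&=\frac{(1-\gamma)\mathbb A^P}{\gamma^2\Delta Q\,D^P_\infty D^P_{\mathbb E}}, &
\beta_1&=\beta_0-\frac1{2\gamma}\left(\frac{D^\pi_{\mathbb E}}{D^P_{\mathbb E}}+\frac{D^\pi_\infty}{D^P_\infty}\right).
\end{aligned}$$

*After clipping these values to $[0,1]$, one of the points $(\alpha_0,0)$, $(\alpha_1,1)$, $(0,\beta_0)$, $(1,\beta_1)$ maximizes $B$ on $[0,1]^2$.*

## 5. Discussion and Conclusions

We derived the Decoupled Bound directly from the Bellman equations and the definition of the discounted distribution.

**Why is there no cross term?** The original proof averages the model advantage over actions drawn from $\pi'$, whereas $\mathbb A^P$ draws them from $\pi$. Correcting this mismatch takes a separate lemma, and $D$ is then assembled as

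$$(D^\pi_{\mathbb E}+D^P_{\mathbb E})(D^\pi_\infty+\gamma D^P_\infty)+(1-\gamma)D^\pi_{\mathbb E}D^P_\infty .$$

In Proposition 3.2, both expectations are already taken under the current pair, so no correction arises.

**Why not compare state distributions?** The bound depends on the new pair only through first-order terms and dissimilarities, so some quantity of the new pair must be compared with its current counterpart. The state distribution responds to the product $\pi'P'$, which must then be taken apart. The two equations in (1) contain the policy and the model one at a time.

## A. Proofs and Derivations

### A.1. Proof of the Decoupled Bound

Let $v=\|V'-V\|_\infty$ and $q=\|Q'-Q\|_\infty$. Both are finite.

**Proof of Proposition 3.1.** Subtracting the Bellman equations (1) of the two pairs gives

$$V'-V=\pi'(Q'-Q)+(\pi'-\pi)Q,\qquad Q'-Q=\gamma P'(V'-V)+\gamma(P'-P)V.$$

Averaging does not increase the supremum norm, and $\Delta V\le\Delta Q$ because $V=\pi Q$. Hence, by (4),

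$$v\le q+D^\pi_\infty\frac{\Delta Q}{2},\qquad q\le\gamma v+\gamma D^P_\infty\frac{\Delta Q}{2}.$$

Substituting each inequality into the other gives the two bounds. ∎

**Proof of Proposition 3.2.** We have

$$\begin{aligned}
(1-\gamma)J'&=\mathbb E_d[\pi'Q']-\gamma\,\mathbb E_\delta[PV'],\\
(1-\gamma)J&=\mathbb E_d[\pi Q']-\gamma\,\mathbb E_\delta[P'V'].
\end{aligned}$$

The first line is (2) with $g=V'=\pi'Q'$. The second is $(1-\gamma)J=\mathbb E_\delta[R]$ with $R=Q'-\gamma P'V'$. Subtracting them gives the claim. ∎

**Proof of Theorem 3.3.** Subtract (3) from Proposition 3.2, then apply (4) and Proposition 3.1:

$$\begin{aligned}
\big|(1-\gamma)(J'-J)-\mathbb A^\pi-\mathbb A^P\big|
&=\big|\,\mathbb E_d[(\pi'-\pi)(Q'-Q)]+\gamma\,\mathbb E_\delta[(P'-P)(V'-V)]\,\big|\\
&\le D^\pi_{\mathbb E}\,q+\gamma D^P_{\mathbb E}\,v\;\le\;\frac{\gamma\,\Delta Q\,D}{2(1-\gamma)}.
\end{aligned}$$

Dividing by $1-\gamma$ gives the theorem. ∎

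### A.2. Proofs for Section 4.2

**Proof of Proposition 4.2.** By (1), the function $u=V'-V$ satisfies $u=A+\gamma\pi'P'u$. Hence $\Delta u\le\Delta A+\gamma\Delta u$, that is, $\Delta u\le\Delta A/(1-\gamma)$. Taking $g=u$ in (2) gives

$$(1-\gamma)(J'-J)=\mathbb E_d[A]+\gamma\,\mathbb E_d[(\pi'P'-\pi P)u].$$

By (4), the last term is at most $\gamma D^{\mathrm c}_{\mathbb E}\Delta u/2$ in absolute value, which proves the claim. ∎

**Proof of Proposition 4.3.** The policy advantage and dissimilarities scale with $\alpha$, and those of the model scale with $\beta$. Therefore

$$B(\alpha,\beta)=\frac{\alpha\mathbb A^\pi+\beta\mathbb A^P}{1-\gamma}-\frac{\gamma\,\Delta Q}{2(1-\gamma)^2}F(\alpha,\beta),$$

where $F$ is the quadratic form

$$F(\alpha,\beta)=\alpha D^\pi_{\mathbb E}(\alpha D^\pi_\infty+\beta D^P_\infty)+\beta D^P_{\mathbb E}(\alpha D^\pi_\infty+\gamma\beta D^P_\infty).$$

Since $F(D^P_\infty,-D^\pi_\infty)=-(1-\gamma)D^P_{\mathbb E}D^P_\infty(D^\pi_\infty)^2<0$, the function $B$ is convex on every line with direction $(D^P_\infty,-D^\pi_\infty)$. It therefore attains its maximum over the square on the boundary. On the sides $\beta=0$, $\beta=1$, $\alpha=0$ and $\alpha=1$, it is a strictly concave parabola with vertex at $\alpha_0$, $\alpha_1$, $\beta_0$ and $\beta_1$, respectively. The maximum on each side is at the clipped vertex. ∎

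## B. An Example of Conf-MDP with a Tight Penalization

**Proof of Proposition 4.1.** We use rewards in $[-1,1]$. This is harmless, because replacing $R$ with $(R+1)/2$ halves both sides of the bound. Below, $\sigma$ ranges over $\{-1,+1\}$.

The states are $o$, $m_{\pm1}$ and $t_{\pm1}$, the initial state is $o$, and the actions are $-1,0,1$. The rewards are

$$R(o,a)=0,\qquad R(m_\sigma,a)=a,\qquad R(t_\sigma,a)=\sigma(1-\gamma).$$

The states $t_\sigma$ are absorbing under both models, and both policies play $0$ there.

Fix $0\le x_0\le x\le1$ and $0\le y_0\le y\le1$. Every remaining distribution has one usual outcome and two rare ones, as listed in the table. The current pair splits the rare probability equally between the two rare outcomes. The new pair puts all of it on the outcome in the last column.

| Distribution | Usual outcome | Rare outcomes | Rare probability | New pair |
|---|---|---|---|---|
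| policy at $o$ | $0$ | $\pm1$ | $x_0$ | $-1$ |
| policy at $m_\sigma$ | $0$ | $\pm1$ | $x$ | $\sigma$ |
| model at $(o,0)$ | $o$ | $m_{\pm1}$ | $y_0$ | $m_{-1}$ |
| model at $(o,\sigma)$ and at all $(m_\sigma,a)$ | $m_\sigma$ | $t_{\pm1}$ | $y$ | $t_\sigma$ |

In each row, the $\ell^1$ distance between the two distributions equals the rare probability. Thus $D^\pi_\infty=x$ and $D^P_\infty=y$.

For the current pair, (1) is solved by

$$V(o)=V(m_\sigma)=Q(o,a)=0,\qquad Q(m_\sigma,a)=a,\qquad V(t_\sigma)=Q(t_\sigma,a)=\sigma.$$

Hence $J=0$ and $\Delta Q=2$. Reversing all signs leaves $d$ and $\delta$ unchanged and negates both $(\pi'-\pi)Q$ and $(P'-P)V$. It follows that $\mathbb A^\pi=\mathbb A^P=0$.

For the new pair, $V'(m_\sigma)=\sigma v$ and $Q'(o,\sigma)=\sigma q$, where $v=x+q$ and $q=\gamma((1-y)v+y)$. Solving these two equations, and then the Bellman equation at $o$, gives

$$v=\frac{x+\gamma y}{1-\gamma+\gamma y},\qquad q=\frac{\gamma(x+y-xy)}{1-\gamma+\gamma y},\qquad J'=-\frac{x_0q+\gamma(1-x_0)y_0v}{1-\gamma(1-x_0)(1-y_0)}.$$

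Now multiply all four parameters by $\varepsilon$ and let $\varepsilon\to0$. We obtain

$$J'-J=-\frac{\gamma\varepsilon^2}{(1-\gamma)^2}\big[x_0(x+y)+y_0(x+\gamma y)\big]+O(\varepsilon^3).$$

Moreover, $\delta(o,0)=1-O(\varepsilon)$, so $D^\pi_{\mathbb E}=\varepsilon x_0+O(\varepsilon^2)$ and $D^P_{\mathbb E}=\varepsilon y_0+O(\varepsilon^2)$. The assumed bound therefore forces

$$(c_1-1)x_0x+(c_2-1)x_0y+(c_3-1)y_0x+(c_4-\gamma)y_0y\ge0 .$$

Choosing $(x_0,x,y_0,y)=(1,1,0,0)$ gives $c_1\ge1$, and choosing $(0,0,1,1)$ gives $c_4\ge\gamma$. Choosing $(\eta,\eta,0,1)$ and $(0,1,\eta,\eta)$, dividing by $\eta$ and letting $\eta\to0$ gives $c_2\ge1$ and $c_3\ge1$. ∎
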